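\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtcolorbox{resultbox}{colback=gray!10,colframe=gray!50,boxrule=0.4pt}

\newcommand{\Oc}{\mathcal{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\fPF}{\mathbf{f}_{\rm PF}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\vmin}{v_{\min}}
\newcommand{\vmax}{v_{\max}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\LS}{\operatorname{LS}}

\title{A Short Convergence Proof for SURF via Balanced Weight Grids}
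\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scalarization turns a bi-objective problem into a family of single-objective problems indexed by a weight. The SURF algorithm of Jiang, Huang and Chen seeks $N+1$ weights whose solutions are evenly spaced on the Pareto front. It does so by repeatedly estimating the cumulative distribution function (CDF) of arc length from inexact solutions. Their main theorem states that the estimates are uniformly smooth and converge linearly to an $\Oc(N^{-2})$ floor. We give a short, self-contained proof. The key observation is that every weight grid with cells of width $\Theta(1/N)$ already gives a second-order reconstruction, however wrong the current CDF is. An elementary inequality for cubics shows that SURF produces only such grids. The proof treats exact and inexact solvers together, holds for every $N\ge1$, and improves the rate from $1-\alpha/4$ to $1-\alpha/2$, where $\alpha$ is the damping factor.
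\end{abstract}

\section{Introduction}

Learning systems are often judged by several conflicting criteria, and their users want a representative list of the available compromises. For two objectives $h_1,h_2$ on a feasible set $\U$, the best compromises form the Pareto front (PF). Linear scalarization finds a point of the PF by solving
\[
\min_{\mathbf u\in\U}\; w\,h_1(\mathbf u)+(1-w)\,h_2(\mathbf u),\qquad w\in[0,1].
\]
Let $\Phi(w)$ be the fraction of the length of the PF swept out by the weights in $[0,w]$. The weights $\Phi^{-1}(n/N)$ cut the PF into $N$ equal arcs, but $\Phi$ is unknown. SURF~\cite{surf} solves the subproblems approximately at the quantiles of an estimate $\Phi_t$, interpolates the cumulative chord lengths, and averages the result with $\Phi_t$.

Jiang, Huang and Chen show that this iteration converges linearly to an $\Oc(N^{-2})$ floor~\cite[Theorem~1]{surf}. After the geometric preliminaries, their argument takes eight lemmas and three theorems~\cite[Appendix~E]{surf}. It bounds the next reconstruction error in terms of the current CDF error. That step needs second-derivative bounds for all iterates, Landau's inequality, and a lower bound on $N$. Inexact solves then require a separate stability analysis of the nonlinear interpolation rule. We therefore ask:
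\begin{center}
\emph{How little must we know about the \textbf{current CDF} to control the \textbf{next reconstruction}?}
\end{center}
It is enough to know that its quantiles are $\Theta(1/N)$ apart. Once this is known, the linear convergence comes from the averaging step alone. Our contributions are the following.

\begin{enumerate}[label=\textbf{C\arabic*)},leftmargin=*]
\item \textbf{One reconstruction estimate.} Lemma~\ref{lem:rebuild} compares the computed interpolant directly with $\Phi$. A single bound on its secant slopes gives its accuracy, its smoothness, and the spacing of the next grid. Smoothness of the iterates is a by-product and is not used to prove the error bound.
\item \textbf{Convergence for every $N$.} Theorem~\ref{thm:main} recovers the main theorem of~\cite{surf} under the same assumptions and the same order of solver budget. It has explicit constants, a better rate, and no lower bound on $N$.
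\end{enumerate}

\paragraph{Related Work.}
The closest work is~\cite{surf}. We take from it the algorithm, the assumptions, the error measure, the warm-start inequality~\eqref{eq:warm}, and the idea of carrying grid bounds through the averaging step by induction. There the grid bounds come from a pointwise lower bound on $\Phi_t'$, proved for large $N$. We bound increments at a fixed scale instead. SURFACE~\cite{surface} extends the approach to more objectives, with a different reconstruction and update. Its main theorem assumes $C^{3,1}$ data and large $N$. For two objectives and constant damping it asks for a solver contraction factor $\Oc(N^{-3})$, against $\Oc(N^{-1})$ here. Weight adaptation by repulsion is studied in~\cite{tward}.

SURF is related to de Boor's mesh equidistribution algorithm~\cite{deboor}, whose convergence is studied in~\cite{pryce,xu}. We use three classical ideas and prove what we need of each. They are differentiation of the KKT system~\cite{fiacco}, orthogonality of the weight vector to the PF~\cite{dasdennis}, and monotonicity of a cubic whose end slopes lie between zero and three times its secant slope~\cite{deboorswartz,fritschcarlson}.

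\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$, and $\Lip(\cdot)$ for the best Lipschitz constant. A \emph{CDF} always means an increasing bijection of $[0,1]$. Derivatives at $0$ and $1$ are one-sided.

\section{Pareto Front Geometry}

We work under the three assumptions of~\cite{surf}, stated for two objectives.

\begin{assumption}[Hidden strong convexity]\label{as:1}
There is a bijection $g:\U\to\X\subseteq\mathbb R^d$ with $h_m=f_m\circ g$ for $m=1,2$, where $f_m$ is $C^2$ near $\X$ and $\mu$-strongly convex on $\X$. The Pareto-optimal points of $\f=[f_1,f_2]^\top$ lie in a compact set $\mathcal K\subseteq\X$, on which $\nabla f_1$ and $\nabla f_2$ are Lipschitz.
\end{assumption}

We identify every iterate with its image under $g$. Let $\bx_w^*$ minimize $\LS(\cdot\,;w):=wf_1+(1-w)f_2$ over $\X$, and let $\fPF(w):=\f(\bx_w^*)$.

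\begin{assumption}[Regular constraints]\label{as:2}
We have $\X=\{\mathbf c_1\le0,\ \mathbf c_2=0\}$, with $\mathbf c_2$ affine and $\mathbf c_1$ convex, twice differentiable and Lipschitz-smooth. The same constraints are active at every $\bx_w^*$, and their Jacobian $J_w$ has full row rank (LICQ). The Lagrangian Hessian $H_w$ is Lipschitz along the solution path.
\end{assumption}

\begin{assumption}[Nondegenerate trade-off]\label{as:3}
The projection of $\nabla f_1(\bx_w^*)-\nabla f_2(\bx_w^*)$ onto $\ker J_w$ is bounded away from zero for $w\in[0,1]$.
\end{assumption}

The speed, arc length and arc-length CDF of the path are
\[
v(w):=\|\fPF'(w)\|,\qquad s(w):=\int_0^w v(u)\,du,\qquad \Phi(w):=s(w)/s(1).
\]

\begin{lemma}[Speed and chords]\label{lem:geometry}
Under Assumptions~\ref{as:1}--\ref{as:3}, the maps $w\mapsto\bx_w^*$ and $\fPF'$ are Lipschitz, and $v$ is positive. Moreover, for $0\le w<w+\ell\le1$,
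\begin{equation}\label{eq:chord}
1-\frac{\ell^2}{2}\;\le\;\frac{\|\fPF(w+\ell)-\fPF(w)\|}{s(w+\ell)-s(w)}\;\le\;1.
\end{equation}
\end{lemma}

Appendix~\ref{app:geometry} contains the proof. We set $\vmin:=\min v>0$, $\vmax:=\max v$ and $L:=\Lip(\Phi')<\infty$.

\section{The SURF Algorithm and Its Convergence}

Algorithm~\ref{alg:surf} restates SURF. As in~\cite[Algorithm~2]{surf}, it interpolates by the monotone piecewise cubic rule PCHIP~\cite{fritschcarlson,fritschbutland}, which is recalled in Appendix~\ref{app:pchip}.

\begin{algorithm}[ht]
\caption{SURF~\cite{surf}}\label{alg:surf}
\begin{algorithmic}[1]
\Require $N\ge1$, damping $\alpha$, starting points $\bx_0^{(-1)},\dots,\bx_N^{(-1)}\in\X$, and $\Phi_0(w)=w$.
\For{$t=0,1,2,\dots$}
\State Set $w_n^{(t)}=\Phi_t^{-1}(n/N)$ for $n=0,\dots,N$.
\State Obtain $\bx_n^{(t)}$ by $K$ solver steps on $\LS(\cdot\,;w_n^{(t)})$, starting from $\bx_n^{(t-1)}$.
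\State Let $\tilde s_t$ be the PCHIP interpolant of $\tilde s_t(w_n^{(t)})=\sum_{j<n}\|\f(\bx_{j+1}^{(t)})-\f(\bx_j^{(t)})\|$.
\State Set $\tilde\Phi_t=\tilde s_t/\tilde s_t(1)$ and $\Phi_{t+1}=(1-\alpha)\Phi_t+\alpha\tilde\Phi_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Convergence Analysis.}
The solver enters only through its contraction factor $\eta_K$. Started at $\bx\in\X$ with weight $w$, it returns a point of $\X$ within $\eta_K\|\bx-\bx_w^*\|$ of $\bx_w^*$. An exact solver has $\eta_K=0$. Following~\cite{surf}, we measure the error by
\[
\mathcal E_t:=\|\Phi_t-\Phi\|_\infty+C(N)\,\epsilon_t,\qquad
\epsilon_t:=\max_n\big\|\bx_n^{(t)}-\bx^*_{w_n^{(t)}}\big\|.
\]
Let $D$ bound both $\Lip(w\mapsto\bx_w^*)$ and the initial distances $\|\bx_n^{(-1)}-\bx_{n/N}^*\|$. Let $G$ bound the norm of the Jacobian of $\f$ on the compact set of feasible points within distance $D$ of the solution path. Define
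\begin{equation}\label{eq:constants}
C(N):=\frac{216\,\vmax G}{s(1)^2}\,N,\qquad
F:=450\,(1+L)\Big(\frac{s(1)}{\vmin}\Big)^2\frac1{N^2}.
\end{equation}

\begin{resultbox}
\begin{theorem}[Convergence of SURF for every $N$]\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, let $N\ge1$ and $0<\alpha\le1/2$, and choose $K$ so that
\begin{equation}\label{eq:budget}
\eta_K\le\frac{\vmin}{2160\,\vmax GD}\cdot\frac{s(1)}{N}.
\end{equation}
Then Algorithm~\ref{alg:surf} is well defined, and the following hold for all $t\ge0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The CDFs $\Phi_t$ and $\tilde\Phi_t$ are Lipschitz-smooth with the common modulus
\[
L_{\rm iter}:=3240\,\frac{\vmax}{\vmin}(1+L)+48\,\frac{\vmax}{s(1)}\,DN\,C(N)\,\eta_K .
\]
\item With $C(N)=\Theta(N)$ and $F=\Oc(N^{-2})$ as in~\eqref{eq:constants},
\begin{equation}\label{eq:main}
\mathcal E_t\le\Big(1-\frac\alpha2\Big)^t\mathcal E_0+4F.
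\end{equation}
\end{enumerate}
\end{theorem}
\end{resultbox}

This contains~\cite[Theorem~1]{surf}, which has the rate $1-\alpha/4$ and requires $N=\Omega(\kappa^{1.5})$ for $\kappa=4\sqrt2\,(\vmax/\vmin)\sqrt{L_{\rm iter}+L}$. The explicit floor in~\cite[proof of Theorem~2]{surf} carries the same factor $(s(1)/\vmin)^2$, multiplied by $3L_{\rm iter}+L$ where we have $1+L$. We have not optimized the numerical constants.

\begin{remark}[Solver budget]
Condition~\eqref{eq:budget} is the budget $\eta_K=\Oc(s(1)/N)$ of~\cite[Remark~1]{surf} with an explicit constant. The proof there takes $\eta_K$ below a sufficiently small multiple of $\vmin^2/(\vmax N)$, which gives~\eqref{eq:budget} because $s(1)\ge\vmin$. Thus $K$ of order $\log N$ suffices for a linearly convergent solver, and $K$ of order $N^{1/p}$ suffices if $\eta_K=\Oc(K^{-p})$. The same remark offers a variant with $\alpha=\Oc(1/N)$, constant $\eta_K$ and a warm-up. Appendix~\ref{app:small} derives that variant as well.
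\end{remark}

\begin{remark}[Smoothness modulus]
Part (i) gives the uniformity in $t$ asserted in~\cite[Theorem~1]{surf}. The modulus is $\Oc(1+N^2\eta_K)$, so it is also uniform in $N$ when $\eta_K=\Oc(N^{-2})$, and in particular for exact solves. Uniformity in $N$ is false under the budget $\eta_K=\Oc(1/N)$ alone, and~\cite[Lemma~11]{surf} should not be read as providing it. The example in Appendix~\ref{app:sharp} shows that our modulus has the right order under that budget.
\end{remark}

The proof, in Appendix~\ref{app:convergence}, has three steps. First, PCHIP is the piecewise linear interpolant with its argument moved by less than half a cell. Second, this keeps all cells of width $\Theta(1/N)$, and on such a grid $\|\tilde\Phi_t-\Phi\|_\infty=\Oc(N^{-2}+N\epsilon_t)$. Third, SURF stays close to the sequence it would generate if every reconstruction were equal to $\Phi$.

\section{Conclusion}

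The convergence of SURF rests on a coarse property of its grids: no cell is much wider or much narrower than $1/N$. The property holds initially, survives interpolation and averaging, and makes every reconstruction second-order accurate up to solver error. Our argument uses the ordering of the weights on an interval. It would be interesting to find a similar invariant for the higher-dimensional meshes of~\cite{surface}.

\appendix

\section{Geometry Details: Proof of Lemma~\ref{lem:geometry}}\label{app:geometry}

\begin{proof}
Put $\varphi=f_1-f_2$. The minimizer $\bx_w^*$ is unique, hence Pareto optimal, hence in $\mathcal K$. Adding the quadratic growth inequalities at the weights $w$ and $w'$ gives
\[
\mu\|\bx_w^*-\bx_{w'}^*\|^2\le(w-w')\big(\varphi(\bx_{w'}^*)-\varphi(\bx_w^*)\big).
\]
Since $\varphi$ is Lipschitz on $\mathcal K$, the path $\bx_w^*$ is Lipschitz. By LICQ, so is the multiplier $\bnu_w=-(J_wJ_w^\top)^{-1}J_w\nabla\LS(\bx_w^*;w)$.

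Also by LICQ, each $\bd\in\ker J_w$ is a limit of feasible directions at $\bx_w^*$. The inequality constraints are convex and have nonnegative multipliers, so $\bd^\top H_w\bd\ge\mu\|\bd\|^2$. Hence the matrix in~\eqref{eq:kkt} below is invertible. Subtract the KKT equations at $w'$ and $w$ and expand to first order. The remainder is $o(|w'-w|)$, because $(\bx_w^*,\bnu_w)$ is Lipschitz. So the derivative $(\dot\bx,\dot\bnu)$ in $w$ exists and solves
\begin{equation}\label{eq:kkt}
\begin{bmatrix}H_w&J_w^\top\\J_w&0\end{bmatrix}
\begin{bmatrix}\dot\bx\\\dot\bnu\end{bmatrix}
=-\begin{bmatrix}\nabla\varphi(\bx_w^*)\\0\end{bmatrix}.
\end{equation}
The coefficients are Lipschitz on $[0,1]$, hence so are $\dot\bx$ and $\fPF'$.

Assumption~\ref{as:3} excludes $\dot\bx=0$, so $\gamma(w):=\dot\bx^\top H_w\dot\bx>0$. Since $J_w\dot\bx=0$, equation~\eqref{eq:kkt} gives $\nabla\varphi^\top\dot\bx=-\gamma(w)$, and stationarity gives $(w\nabla f_1+(1-w)\nabla f_2)^\top\dot\bx=0$. Therefore
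\[
\fPF'(w)=\gamma(w)\,[-(1-w),\;w]^\top\neq0.
\]
The direction of this vector turns at the rate $1/(w^2+(1-w)^2)\le2$. On an interval of length $\ell$, it thus stays within angle $\ell$ of its direction at the midpoint. Projecting onto the latter shows that the chord is at least $\cos\ell\ge1-\ell^2/2$ times the arc. A chord is never longer than its arc, so~\eqref{eq:chord} follows.
\end{proof}

\section{Convergence Analysis}\label{app:convergence}

\subsection{Elementary Bounds for PCHIP}\label{app:pchip}

Take knots $0=w_0<\dots<w_N=1$, with cell widths $\ell_n=w_{n+1}-w_n$, and data with secant slopes $\delta_n>0$. The PCHIP interpolant $p$ is the $C^1$ piecewise cubic through the data with the following slopes $d_n=p'(w_n)$. At an interior knot,
\[
\frac1{d_n}=\frac{\lambda_n}{\delta_{n-1}}+\frac{1-\lambda_n}{\delta_n},\qquad
\lambda_n=\frac{2\ell_n+\ell_{n-1}}{3(\ell_n+\ell_{n-1})}\in\Big[\frac13,\frac23\Big].
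\]
The slope $d_0$ is $\delta_0+\frac{\ell_0}{\ell_0+\ell_1}(\delta_0-\delta_1)$ clipped to $[0,3\delta_0]$, and $d_N$ is defined symmetrically. If $N=1$, then $d_0=d_1=\delta_0$. Multiplying the data by a positive constant multiplies $p$ by that constant.

Let $P$ be the piecewise linear interpolant of the same data. Put $\ell=\max_n\ell_n$ and $\sigma=\max_n|\delta_n-\delta_{n-1}|$, with $\sigma=0$ if $N=1$.

\begin{lemma}[PCHIP and linear interpolation]\label{lem:pchip}
The function $p$ is strictly increasing, and
\begin{enumerate}[label=(\roman*)]
\item $\big(w'-w-\tfrac45\ell\big)\min_n\delta_n\le p(w')-p(w)\le3(w'-w)\max_n\delta_n$ for $w<w'$;
\item $\|p-P\|_\infty\le\sigma\ell/4$ and $\Lip(p')\le6\sigma/\min_n\ell_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a cell and put $a=d_n/\delta_n$ and $b=d_{n+1}/\delta_n$. An interior slope lies between its two neighboring secant slopes and is at most three times either one. Together with the endpoint rule, this gives $a,b\in[0,3]$ and $|a-1|,|b-1|\le\sigma/\delta_n$. For $\theta\in[0,1]$,
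\[
p(w_n+\theta\ell_n)=p(w_n)+\delta_n\ell_n\,q(\theta),\qquad
q(\theta)=a\theta(1-\theta)^2+(3-b)\theta^2(1-\theta)+\theta^3 .
\]

(i) The derivative $q'$ is affine in $(a,b)$. At the four corners of $[0,3]^2$ it equals $3\theta^2$, $3(1-\theta)^2$, $6\theta(1-\theta)$ and $3(1-2\theta)^2$. Hence $0\le q'\le3$. This gives the upper bound, and also strict monotonicity because $q$ is a nonconstant polynomial. The corners $(0,3)$ and $(3,0)$ give
\[
\theta^3\le q(\theta)\le1-(1-\theta)^3,\qquad\text{so}\qquad |q(\theta)-\theta|\le\tfrac{2}{3\sqrt3}<\tfrac25 .
\]
Thus $p=P\circ\psi$, where the increasing map $\psi(w_n+\theta\ell_n)=w_n+q(\theta)\ell_n$ moves each point by at most $2\ell/5$. The lower bound follows.

(ii) We have $q(\theta)-\theta=(a-1)\theta(1-\theta)^2-(b-1)\theta^2(1-\theta)$. Hence $|q(\theta)-\theta|\le\sigma/(4\delta_n)$ and $|q''(\theta)|\le(|6\theta-4|+|6\theta-2|)\,\sigma/\delta_n\le6\sigma/\delta_n$. Rescale to the cell and use the continuity of $p'$.
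\end{proof}

\subsection{Reconstruction on a Balanced Grid}

From now on we measure objective values in units of $s(1)$. This changes no weight, solver output or CDF, and it divides $v$ and $G$ by $s(1)$. Now $\Phi=s$, and $v$ is $L$-Lipschitz with mean $1$. Hence
\[
\vmin\le1\le\vmax\le\min\{1+L,\;GD\}.
\]
Define
\[
\ell_-:=\frac1{9\vmax N},\qquad \ell_+:=\frac{15}{\vmin N},\qquad\text{so that}\qquad
C:=C(N)=\frac{24G}{\ell_-},\qquad F=2(1+L)\ell_+^2 .
\]

\begin{definition}[Balanced CDF]
A CDF is \emph{balanced} if it increases by at most $1/N$ on every subinterval of $[0,1]$ of length $\ell_-$, and by at least $1/N$ on every subinterval of length $\ell_+$. The second condition is vacuous if $\ell_+>1$.
\end{definition}

The identity $\Phi_0$ is balanced, and a convex combination of balanced CDFs is balanced. By strict monotonicity, the quantiles of a balanced CDF at the levels $n/N$ have spacings in $[\ell_-,\ell_+]$.

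\begin{lemma}[One reconstruction]\label{lem:rebuild}
If $\Phi_t$ is balanced and $C\epsilon_t\le\vmin$, then $\tilde\Phi_t$ is a balanced CDF, and
\begin{align}
\|\tilde\Phi_t-\Phi\|_\infty&\le F+\tfrac14C\epsilon_t,\label{eq:accuracy}\\
\Lip(\tilde\Phi_t')&\le3240\,\frac{\vmax}{\vmin}(1+L)+24\,\vmax NC\epsilon_t.\label{eq:smooth}
\end{align}
\end{lemma}

\begin{proof}
Use the notation of Appendix~\ref{app:pchip} for $p=\tilde s_t$, so that $\ell_-\le\ell_n\le\ell\le\min\{1,\ell_+\}$. Let $\bar v_n$ be the mean of $v$ on cell $n$, and put $\xi=2G\epsilon_t/\ell_-=C\epsilon_t/12$. Since $\epsilon_t\le1/C\le D$, each computed objective vector is within $G\epsilon_t$ of the exact one. Each chord length is thus off by at most $2G\epsilon_t$, and~\eqref{eq:chord} gives
\begin{equation}\label{eq:secant}
-\tfrac12\ell^2\bar v_n-\xi\;\le\;\delta_n-\bar v_n\;\le\;\xi .
\end{equation}

\emph{Balance.} Since $\ell\le1$ and $\xi\le\bar v_n/8$, we have $\delta_n/\bar v_n\in[\frac38,\frac98]$. As $\sum_n\bar v_n\ell_n=1$, also $\tilde s_t(1)\in[\frac38,\frac98]$. The secant slopes of $\tilde\Phi_t$ therefore lie in $[\vmin/3,\,3\vmax]$. By Lemma~\ref{lem:pchip}(i), $\tilde\Phi_t$ increases by at most $9\vmax\ell_-=1/N$ on an interval of length $\ell_-$. On an interval of length $\ell_+$ it increases by at least $\frac{\ell_+}5\cdot\frac{\vmin}3=1/N$.

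\emph{Smoothness.} Since $|\bar v_n-\bar v_{n-1}|\le L\ell$, inequality~\eqref{eq:secant} gives
\[
\sigma\le L\ell+\tfrac12\vmax\ell^2+2\xi\le\tfrac32(1+L)\ell+2\xi .
\]
By Lemma~\ref{lem:pchip}(ii), $\Lip(\tilde\Phi_t')\le\frac83\cdot6\sigma/\ell_-$. Substituting the bound on $\sigma$ with $\ell\le\ell_+$ yields~\eqref{eq:smooth}.

\emph{Accuracy.} Summing~\eqref{eq:secant} with the weights $\ell_n$ shows that $|P-\Phi|\le\frac12\ell^2+\xi$ at the knots. Linear interpolation of $\Phi$ has error at most $L\ell^2/8$. By Lemma~\ref{lem:pchip}(ii),
\[
\|\tilde s_t-\Phi\|_\infty\le\tfrac12\ell^2+\xi+\tfrac18L\ell^2+\tfrac14\sigma\ell\le(1+L)\ell_+^2+\tfrac32\xi .
\]
Normalization at most doubles this error, because $|\tilde\Phi_t-\tilde s_t|=\tilde\Phi_t\,|1-\tilde s_t(1)|\le\|\tilde s_t-\Phi\|_\infty$. This proves~\eqref{eq:accuracy}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

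\begin{proof}
Write $\eta=\eta_K$. Condition~\eqref{eq:budget} reads $\eta CD\le\vmin/10$, and it implies $\eta\le1/4$. Let $\Delta_t=\max_n|w_n^{(t+1)}-w_n^{(t)}|\le1$. Warm starting and the triangle inequality give
\begin{equation}\label{eq:warm}
\epsilon_0\le\eta D,\qquad \epsilon_{t+1}\le\eta\,(\epsilon_t+D\Delta_t).
\end{equation}

\emph{Part (i).} Suppose that $\Phi_t$ is balanced and $\epsilon_t\le2\eta D$, as is true for $t=0$. Then $C\epsilon_t\le\vmin$, so Lemma~\ref{lem:rebuild} shows that $\tilde\Phi_t$ is balanced, and hence so is $\Phi_{t+1}$. By~\eqref{eq:warm}, $\epsilon_{t+1}\le2\eta D$. Thus the algorithm is well defined and Lemma~\ref{lem:rebuild} applies at every step. By~\eqref{eq:smooth}, $\Lip(\tilde\Phi_t')\le L_{\rm iter}$. The same bound holds for $\Phi_t$, which is a convex combination of the identity and $\tilde\Phi_0,\dots,\tilde\Phi_{t-1}$.

\emph{Part (ii).} Put $\beta=1-\alpha$. With perfect reconstructions, the iterates would be
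\[
\Psi_t:=\beta^t\Phi_0+(1-\beta^t)\Phi,\qquad\text{which satisfy}\qquad\Psi_t'\ge\vmin .
\]
Let $r_t=\|\Phi_t-\Psi_t\|_\infty$ and $y_t=C\epsilon_t$. Since $\Psi_{t+1}=\beta\Psi_t+\alpha\Phi$, inequality~\eqref{eq:accuracy} gives
\begin{equation}\label{eq:r}
r_{t+1}\le\beta r_t+\alpha\big(F+\tfrac14y_t\big).
\end{equation}
The value $\Psi_t(w_n^{(t)})$ is within $r_t$ of $n/N$, and $\Psi_t(w_n^{(t+1)})$ is within $r_{t+1}+\|\Psi_{t+1}-\Psi_t\|_\infty$ of $n/N$. As $\Psi_{t+1}-\Psi_t=\alpha\beta^t(\Phi-\Phi_0)$, we obtain
\begin{equation}\label{eq:motion}
\vmin\Delta_t\le r_t+r_{t+1}+\alpha\beta^t\mathcal E_0 .
\end{equation}

Let $B_t$ be the right side of~\eqref{eq:main}. We split the slack $B_t-\beta^t\mathcal E_0$ equally between the two errors. That is, we put $b_t=\frac12(B_t-\beta^t\mathcal E_0)\ge0$ and claim that
\begin{equation}\label{eq:claim}
r_t\le b_t,\qquad y_t\le\beta^ty_0+b_t .
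\end{equation}
The claim gives $\mathcal E_t\le\beta^t\|\Phi_0-\Phi\|_\infty+r_t+y_t\le B_t$, which is~\eqref{eq:main}.

The claim holds at $t=0$, since $r_0=0$. Assume it at $t$, so that in particular $y_t\le B_t$. Direct substitution shows that
\[
b_{t+1}=\beta b_t+\alpha\big(F+\tfrac14B_t\big).
\]
Comparing with~\eqref{eq:r} gives $r_{t+1}\le b_{t+1}$. Since $\beta\ge\frac12$, the same identity gives $b_t\le2b_{t+1}$ and $b_t+\alpha B_t\le4b_{t+1}$. Hence $\vmin\Delta_t\le5b_{t+1}$ by~\eqref{eq:motion}. Finally, by~\eqref{eq:warm},
\[
y_{t+1}\le\tfrac14y_t+\tfrac1{10}\vmin\Delta_t
\le\tfrac14\beta^ty_0+\tfrac14b_t+\tfrac12b_{t+1}
\le\beta^{t+1}y_0+b_{t+1}.
\]
This proves~\eqref{eq:claim} at $t+1$.
\end{proof}

\section{Additional Results}

The two results below support the remarks after Theorem~\ref{thm:main}. Neither is used in its proof.

\subsection{Sharpness of the Smoothness Modulus}\label{app:sharp}

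Take $f_1(x)=(1-x)^2$ and $f_2(x)=x^2$ on $\X=\mathbb R$, without rescaling. Assumptions~\ref{as:1}--\ref{as:3} hold, with $x_w^*=w$, $v(\frac12)=\sqrt2$ and $s(1)\le2$. Fix any $c\in(0,1)$ and use the solver $x\mapsto w+\eta_K(x-w)$ with $\eta_K=c/N$. This is gradient descent with a suitable stepsize. Let $N$ be even. Start from $x_n^{(-1)}=n/N$, except that $x_{N/2}^{(-1)}=\frac32$, so that we may take $D=1$.

At $t=0$ every solution is exact except the middle one, which equals $\frac12+c/N$. The two chords that meet there have lengths $\sqrt2(1\pm c)/N+\Oc(N^{-2})$, and $\tilde s_0(1)\le2$. Hence
\[
\Lip(\tilde\Phi_0')\ge N^2\Big|\tilde\Phi_0\big(\tfrac12+\tfrac1N\big)-2\tilde\Phi_0\big(\tfrac12\big)+\tilde\Phi_0\big(\tfrac12-\tfrac1N\big)\Big|
\ge\sqrt2\,cN-\Oc(1).
\]
This is of order $N^2\eta_K$. Only values at the knots were used, so no other interpolation rule avoids it.

\subsection{Small Outer Steps with Warm-Up}\label{app:small}

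Taking $\alpha=\Theta(1/N)$ below gives the error bound of~\cite[Theorem~4(ii)]{surf}, in which $\eta_K$ need not shrink with $N$. We again use units with $s(1)=1$.

\begin{proposition}\label{prop:small}
Under Assumptions~\ref{as:1}--\ref{as:3}, there are $c_0>0$ and $N_0$, depending only on $\vmin,\vmax,L,G,D$, with the following property. If $N\ge N_0$, $0<\alpha\le1/2$, $\epsilon_0\le c_0/N$ and $(1+\alpha N)\eta_K\le c_0$, then the iterates are Lipschitz-smooth uniformly in $t$, and~\eqref{eq:main} holds with $C(N)$ replaced by $C':=1+\alpha C(N)$ in the definition of $\mathcal E_t$.
\end{proposition}

\begin{proof}
By~\eqref{eq:smooth}, we can fix $N_0$ and $\tau\in(0,\vmin]$ so that $\ell_+\Lip(\tilde\Phi_t')\le\vmin/6$ whenever $N\ge N_0$, $\Phi_t$ is balanced and $C\epsilon_t\le\tau$. The secant slopes of $\tilde\Phi_t$ are at least $\vmin/3$, so in that case $\tilde\Phi_t'\ge\vmin/6$.

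Suppose that $\Phi_t$ is balanced, $\Phi_t'\ge\vmin/6$ and $C\epsilon_t\le\tau$. For small $c_0$ this is true at $t=0$, and $\eta_K\le\frac14$. The first two properties pass to $\Phi_{t+1}$ by averaging. The slope bound gives $\Delta_t\le6\|\Phi_{t+1}-\Phi_t\|_\infty/\vmin$, so~\eqref{eq:warm} yields
\begin{equation}\label{eq:small}
\epsilon_{t+1}\le\tfrac14\epsilon_t+\frac{6D}{\vmin}\,\alpha\eta_K\|\tilde\Phi_t-\Phi_t\|_\infty .
\end{equation}
The norm is at most $1$ and $C\alpha\eta_K=\Oc(c_0)$, so $C\epsilon_{t+1}\le\tau$ for small $c_0$. Hence~\eqref{eq:accuracy}, \eqref{eq:smooth} and~\eqref{eq:small} hold for all $t$, and the smoothness claim follows.

Since $C'\eta_K=\Oc(c_0)$, we may also assume $6DC'\eta_K/\vmin\le\frac14$. Put $e_t=\|\Phi_t-\Phi\|_\infty$. By~\eqref{eq:accuracy}, the norm in~\eqref{eq:small} is at most $e_t+F+\frac14C\epsilon_t$, and $e_{t+1}\le(1-\alpha)e_t+\alpha(F+\frac14C\epsilon_t)$. Using $\alpha C\le C'$ and $\frac9{16}\le1-\frac\alpha2$, we get
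\[
e_{t+1}+C'\epsilon_{t+1}
\le\big(1-\tfrac{3\alpha}4\big)e_t+\tfrac{5\alpha}4\big(F+\tfrac14C\epsilon_t\big)+\tfrac14C'\epsilon_t
\le\big(1-\tfrac\alpha2\big)(e_t+C'\epsilon_t)+\tfrac{5\alpha}4F .
\]
Iterating gives the bound, with floor $\frac52F\le4F$.
\end{proof}

For the finitely many $N<N_0$, a smaller $c_0$ makes $\eta_K$ satisfy~\eqref{eq:budget}, so Theorem~\ref{thm:main} itself applies.

\end{document}
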